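\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbbm{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Difference-in-Differences with an Arbitrarily Misclassified Treatment:\\ Symmetric Shocks, One-Signed Impacts, and Minority Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider panel difference-in-differences (DID) designs in which the recorded treatment, or adoption date, is misclassified in an arbitrary and possibly outcome-dependent way. We assume that 1) shocks to untreated trends are symmetric and independent of true adoption and of treatment effects, 2) the effect in the adoption period has one strict but unknown sign within each cohort, and 3) in each period fewer than half of the remaining untreated units adopt. If effects also have an exponential moment, the distribution of outcome changes alone identifies the counterfactual trend, the cohort shares, and the joint distribution of dynamic effects, and hence every group-time average treatment effect on the treated (ATT). No instrument, validation sample, or parametric distribution is used, and the constant one half cannot be raised. Suppose further that a majority is never treated, variances are finite, and adoption-period effects exceed a known size. Then a closed-form estimator is $\sqrt N$-asymptotically normal, provided the characteristic function of the shocks is at least a multiple of $e^{-\omega(|s|)}$ for a known nondecreasing $\omega$ with $\int_1^\infty\omega(u)u^{-2}du<\infty$. With two periods and regularly growing $\omega$, this integral condition is also necessary for uniform $\sqrt N$-estimation.
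\end{abstract}
\newpage

\section{Introduction}\label{intro}

Survey records of program participation are often wrong \citep{meyer2015}, and there is little reason to expect the errors to be unrelated to outcomes. A household that has had a bad year may report its benefits differently from one that has had a good year. In a DID design such errors mix treated with untreated units, and they can also break parallel trends between the recorded groups. The DID estimand may then have the wrong sign \citep{negi2022,denteh2026}.

\citet{negi2022} recover the ATT by modeling the errors. Their solution requires that misclassification be one-sided, that treatment and misclassification follow probit equations, that the unobservables be jointly normal, and that some variable shift misclassification and nothing else. \citet{denteh2026} avoid a parametric model and obtain bounds, which need either a cap on non-differential error rates or several data sources. This leaves a basic question. Can the ATT be point identified, with heterogeneous effects and unknown distributions, when nothing is known about how the treatment was misrecorded?

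We show that it can, under conditions on the outcome process and on true adoption. Shocks to untreated trends must be symmetric, and independent of adoption and of treatment effects. The effect in the adoption period must have the same strict sign for all members of a cohort. Adopters must be a minority of those at risk in each period. Under these conditions and a regularity condition, a panel of outcomes reveals how many units were treated, at what dates, and with what distribution of effects. The recorded treatment is not used, so errors in it do no harm.

The argument is easiest to see with two periods. The change in the outcome is the sum of a trend, a symmetric shock, and an effect that is zero for the untreated. A symmetric shock has a real characteristic function, so the data reveal the phase of the characteristic function of the effect, up to a linear term contributed by the trend. In general a phase does not determine a distribution. But a distribution on a half-line with more than half of its mass at the endpoint has a convolution logarithm on the same half-line. The phase is the transform of the odd part of that logarithm, and a measure on an open half-line is determined by its odd part.

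The paper makes three contributions. The first is the identification theorem, which covers staggered adoption. It allows unrestricted serial correlation in the symmetric shocks, selection on fixed effects and on gains, and effects of any sign after the adoption period. When effects have an exponential moment, most units may be treated eventually.

The second is to mark the limits of this result in the two-period design. The constant one half is sharp. If effects have a density and the characteristic function of the data has no zeros, an observable integer certifies identification for any treated share below one whenever it equals zero. Without the sign restriction, the ATT is in general not identified, but its product with the treated share still is.

The third concerns estimation. With a never-treated majority, finite variances, and a known minimum size of the adoption-period effect, we construct a closed-form estimator that needs no bandwidth. It is $\sqrt N$-asymptotically normal if the characteristic function of the shocks has a lower envelope with a finite logarithmic integral. For two periods and regularly growing envelopes, no estimator attains this rate uniformly when the integral is infinite.

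These results have a price. Our restriction on trends is weaker than the normality and independence assumed by \citet{negi2022}, but stronger than parallel trends in means: all asymmetry in outcome changes is attributed to the treatment. We also need a panel and a restriction on the treated share, and they need neither.

Section \ref{lit} reviews earlier work and Section \ref{setup} sets out the model. Section \ref{ident} gives the identification results, and Section \ref{cov} adds covariates. Section \ref{sol} treats estimation. Section \ref{end} concludes. Proofs are in the Appendix.

\section{Related Literature}\label{lit}

Work on misclassified binary regressors goes back to \citet{aigner1973}. Point identification usually combines non-differential errors with an instrument or a second measurement \citep{mahajan2006,lewbel2007,hu2008,ditraglia2019,zhou2024}. \citet{nguimkeu2019} allow endogenous one-sided errors through the partial observability probit of \citet{poirier1980}, and \citet{negi2022} carry this approach over to DID. Also within DID, \citet{botosaru2018} use a proxy when treatment status is missing in one period, and \citet{augustin2025} study staggered designs with misclassification and anticipation. Our parameters are the group-time effects of \citet{callaway2021}. Independence between individual effects and time-varying shocks is the type of restriction that \citet{arellano2012} use to identify distributions of effects when regressors are observed.

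The closest statistical results concern location mixtures of an unknown symmetric distribution. With two periods and a constant effect, our identification theorem reduces to the two-component result of \citet{bordes2006} and \citet{hunter2007}; see \citet{dong2011} and \citet{butucea2014} for $\sqrt N$-estimation in that case. \citet{hunter2007} also treat three components, and our proof starts from their observation that identification turns on the symmetry of a difference of two mixing variables. Here the mixing distribution is nonparametric and multivariate. \citet{delaigle2016} use the phase to remove an unknown symmetric error, assuming that the target is the unique distribution of least variance with that phase. \citet{florens2020} use odd cumulants to recover a one-sided variable within a flexible parametric family. Estimating the size or location of an atom from high frequencies is familiar when the noise is Gaussian or known \citep{jin2007,gugushvili2011}.

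Several of our tools are classical. That a minimum-phase signal is determined by its phase is standard in signal processing \citep{oppenheim1975}, and lexicographic half-spaces were used for factorization in several variables by \citet{helson1958}. Convolution logarithms of distributions with a large atom appear in \citet{buchmann2003} and \citet{lindner2018}. We truncate the empirical characteristic function as in \citet{neumann1997}, and our weights come from the construction of \citet{ingham1934}. \citet{nickl2012} obtain $\sqrt N$ limits for related functionals of a L\'evy measure. To our knowledge, the identification of a treatment design by these means, the extension from a large atom to a bound on adoption hazards, and the exact condition for $\sqrt N$-estimation are new.

\section{DID, Parallel Trends, and Unrestricted Misclassification}\label{setup}

A unit is observed in periods $t=0,\ldots,T$. Its true adoption date $G^\ast\in\{1,\ldots,T,\infty\}$ is latent, with $G^\ast=\infty$ for the never treated. Let $Y_t(0)$ be the untreated potential outcome, and let $W_t=Y_t-Y_t(0)$ be the realized effect, which is zero for $t<G^\ast$. All outcomes are integrable. Write $W=(W_1,\ldots,W_T)'$ and $\Delta Y=(Y_1-Y_0,\ldots,Y_T-Y_0)'$. For cohorts of positive probability, the parameters of interest are
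\[
\tau(g,t)=\E[W_t\mid G^\ast=g],\qquad 1\le g\le t\le T .
\]
We observe $Y_0,\ldots,Y_T$ and a recorded date $G$. \emph{The distribution of $G$ given all other variables is unrestricted.} When $T=1$ we write $D^\ast=\one\{G^\ast=1\}$, $D=\one\{G=1\}$, $p=\PP(D^\ast=1)$, and $\tau=\tau(1,1)$ for the ATT. The characteristic function of a vector $V$ is $\varphi_V$, we abbreviate $\varphi=\varphi_{\Delta Y}$, and $|\cdot|$ is the maximum norm on $\R^T$.

\begin{assumption}[\textbf{Symmetric parallel trends}]\label{as:sym}
$(Y_t(0)-Y_0(0))_{t=1}^T=\delta+\xi$, where $\delta\in\R^T$ is constant, $\xi$ is independent of $(G^\ast,W)$, and $\xi$ has the same distribution as $-\xi$.
\end{assumption}

It follows that
\begin{equation}\label{model}
\Delta Y=\delta+\xi+W .
\end{equation}
For example, let $Y_t(0)=\alpha+\delta_t+\epsilon_t$, with $(\epsilon_t)$ independent of $(G^\ast,W)$. The fixed effect $\alpha$, the adoption date, and the effects may depend on one another in any way. Assumption \ref{as:sym} holds if $(\epsilon_t)$ is centered and elliptical with any covariance matrix, or is a linear process with independent symmetric innovations. When $T=1$ it is enough that $(\epsilon_0,\epsilon_1)$ be exchangeable, so shocks to levels may be skewed.

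\begin{assumption}[\textbf{One-signed impact}]\label{as:sign}
For each $g\le T$ there is an unknown $\sigma_g\in\{-1,1\}$ such that $\sigma_gW_g>0$ almost surely on $\{G^\ast=g\}$.
\end{assumption}

We call $W_{G^\ast}$ the impact effect. Later effects may fade, vanish, or change sign. Under Assumption \ref{as:sign}, $G^\ast$ is the position of the first nonzero coordinate of $W$. Strictness matters, since a treated unit whose outcome never responds looks exactly like an untreated one.

\begin{assumption}[\textbf{Minority adoption}]\label{as:min}
$h_g\equiv\PP(G^\ast=g\mid G^\ast\ge g)<1/2$ for $g=1,\ldots,T$.
\end{assumption}

\begin{assumption}[\textbf{Regularity}]\label{as:reg}
One of the following is maintained: (a) $\E e^{\epsilon|W|}<\infty$ for some $\epsilon>0$; (b) $\PP(G^\ast=\infty)>1/2$, and $\varphi_\xi$ is nonzero on a dense set.
\end{assumption}

Version (a) holds for bounded effects and adds no condition on the shocks.

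A \emph{structure} is a joint distribution of all latent and observed variables. A quantity is \emph{identified} if it is the same in any two structures that satisfy the maintained assumptions and give the same distribution of observables. Any triple $(\delta,\xi,W)$ that reproduces the distribution of $\Delta Y$ extends to a structure that reproduces all observables: simply draw $(Y_0,G)$ from its observed distribution given $\Delta Y$. Identification therefore depends only on whether the decomposition (\ref{model}) is unique.

\section{Identification under Symmetric Trends}\label{ident}

\begin{theorem}[Identification under arbitrary misclassification]\label{thm:id}
Under Assumptions \ref{as:sym}--\ref{as:reg}, the distribution of $\Delta Y$ identifies $\delta$, the distribution of $\xi$, and the joint distribution of $(G^\ast,W)$. In particular, it identifies all cohort shares and, for every cohort of positive probability, $\sigma_g$ and $\tau(g,t)$ for all $t\ge g$.
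\end{theorem}

Under version (a) of Assumption \ref{as:reg} the never-treated share can be arbitrarily close to $2^{-T}$. Then $\varphi_W$ may have zeros, and the distribution of $W$ need not have a logarithm. The proof removes one cohort at a time. It takes a logarithm in the first frequency while the others are close to zero, and passes to the remaining cohorts by analytic continuation.

Symmetry can be examined on a window that precedes the program, much as one examines pre-trends. If it fails there, let $\xi^\circ$ be an independent draw from the distribution of the demeaned changes in that window. Provided $\xi-\xi^\circ$ is symmetric, Theorem \ref{thm:id} under version (a) applies to $\Delta Y-\xi^\circ$ and identifies the distribution of $(G^\ast,W)$. This covers mean-zero shocks that are the sum of a skewed component with a stable distribution over time and an independent symmetric component whose distribution changes.

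\subsection{Would a Treated Majority Work?}

It does in some cases, and the distribution of the data can certify this. In general it does not.

\begin{theorem}[Treated shares beyond one half]\label{thm:wind}
Let $T=1$ and let Assumptions \ref{as:sym} and \ref{as:sign} hold. Maintain that $0<p<1$, that $W$ has a density given $D^\ast=1$, and that $\varphi$ has no real zero. Let $\vartheta$ be the continuous argument of $\varphi$ with $\vartheta(0)=0$. Then $\delta=\lim_{s\to\infty}\vartheta(s)/s$, and
\[
n\equiv\frac1\pi\Big|\lim_{s\to\infty}\{\vartheta(s)-\delta s\}\Big|
\]
is an integer. Moreover:
\begin{itemize}
\item[a.] If $n=0$, then $p$, the distribution of $W$, and $\tau$ are identified.
\item[b.] We have $n=0$ if $p\le1/2$. We also have $n=0$ for every $p<1$ if the density of $|W|$ given $D^\ast=1$ is nonincreasing on $(0,\infty)$.
\item[c.] For every $\bar p>1/2$ there are two structures with the same distribution of observables and different ATTs, both of which satisfy the maintained conditions and Assumption \ref{as:reg}(a), have positive effects, and have treated shares below $\bar p$.
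\end{itemize}
\end{theorem}

By part (c), the constant in Assumption \ref{as:min} cannot be increased, even if the sign of the effect is known and the effect is continuously distributed.

\subsection{Would Effects of Both Signs Work?}

\begin{proposition}\label{prop:sign}
Let $T=1$ and $p>0$, and maintain Assumptions \ref{as:sym}, \ref{as:min}, and \ref{as:reg} only. Then $\delta$ and $p\tau$ are identified, but $\tau$ in general is not.
\end{proposition}

Thus the sign of the ATT is identified without Assumption \ref{as:sign}. So is its value if the treated share is known, for instance from administrative caseloads.

\section{DID with Covariates}\label{cov}

Let $X$ be a vector of pre-treatment covariates. When $T=1$, let $p(x)=\PP(D^\ast=1\mid X=x)$.

\begin{corollary}\label{cor:x}
The distribution of $(G^\ast,W)$ given $X$, and hence every $\tau(g,t)$, is identified in each of the following cases.
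\begin{itemize}
\item[a.] Assumptions \ref{as:sym}--\ref{as:reg} hold given $X=x$ for almost every $x$. The trend, the signs, and the distribution of $\xi$ may vary freely with $x$.
\item[b.] $T=1$, and Assumptions \ref{as:sym}, \ref{as:sign}, and \ref{as:reg}(a) hold given $X$, with a sign and a distribution of $\xi$ that do not depend on $X$. In addition, $p(X)<1$ almost surely, and $0<p(x)<1/2$ on a known set of positive probability.
\end{itemize}
\end{corollary}

In part (b), the treated need to be a minority in only one subpopulation. The overall treated share may be close to one.

\subsection{The Partial Observability Probit Revisited}

In the panel model of \citet{negi2022}, the differenced error is normal and independent of $(X,D^\ast)$, and the effect is a function $\tau(X)$. Given $X=x$, Assumptions \ref{as:sym} and \ref{as:reg}(a) therefore hold, and so does Assumption \ref{as:sign} if $\tau(x)\ne0$. On cells where $\tau(x)\neq0$ and the treated are known to be a minority, the effect and the treated share are identified without the probit equations, the exclusion restriction, one-sided errors, or linearity. They remain identified if effects also vary with unobservables, as Assumptions \ref{as:sym}, \ref{as:sign}, and \ref{as:reg} permit.

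The misclassification model can then be learned. Theorem \ref{thm:id} identifies $\PP(D^\ast=1\mid\Delta Y,X)$. If errors are one-sided, so that $D\le D^\ast$, then
\[
\PP(D=0\mid D^\ast=1,\Delta Y,X)=1-\frac{\PP(D=1\mid\Delta Y,X)}{\PP(D^\ast=1\mid\Delta Y,X)} .
\]
Hence the rate of underreporting, and its dependence on outcomes, are identified as well.

\section{Two-Step Solution}\label{sol}

We now omit covariates; finitely many cells can be treated separately. Fix $g\le t$. In what follows, $\eta\in(0,1/4)$, $c\in(0,1]$, and $M<\infty$ are constants, and $\omega:[0,\infty)\to[0,\infty)$ is a known nondecreasing function.

\begin{assumption}[\textbf{Sampling and bounds}]\label{as:rs}
The data are $N$ i.i.d.\ units. Also $\PP(G^\ast=\infty)\ge1/2+\eta$, $h_g\ge\eta$, $\E|\Delta Y|^2\le M$, and $\varphi_\xi(s)\ge c\,e^{-\omega(|s|)}$ for all $s$.
\end{assumption}

\begin{assumption}[\textbf{Minimum impact}]\label{as:gap}
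For a known $b>0$, $|W_{G^\ast}|\ge b$ almost surely on $\{G^\ast\le T\}$.
\end{assumption}

Assumption \ref{as:rs} implies Assumptions \ref{as:min} and \ref{as:reg}(b). Let $\mathcal P(\omega)$ be the set of structures that satisfy Assumptions \ref{as:sym}, \ref{as:sign}, \ref{as:rs}, and \ref{as:gap} with the given constants. The attainable rate depends on whether
\begin{equation}\label{ingham}
\int_1^\infty\frac{\omega(u)}{u^2}\,du<\infty .
\end{equation}
Condition (\ref{ingham}) accommodates any positive $\varphi_\xi$ that decays at a polynomial rate. With $T=1$, examples are Laplace shocks, differences of i.i.d.\ gamma shocks, and mixtures of these with centered normals. It excludes exactly normal shocks.

\begin{lemma}\label{lem:kernel}
If (\ref{ingham}) holds, there is a continuous even probability density $a$ on $\R$ such that $a(0)>0$, $\int a(s)e^{3\omega(2|s|)}ds<\infty$, and $\chi(u)\equiv\int e^{\ii su}a(s)\,ds$ vanishes for $|u|\ge b$.
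\end{lemma}

The proof gives $a$ explicitly. Define
\[
R_t(s)=\frac{\E[\Delta Y_t\,e^{\ii s'\Delta Y}]}{\varphi(s)},\qquad m_t(s)=\Re R_t(s),
\]
with the convention that omitted trailing arguments are zero. Let $\mu_{0,t}=m_t(0)$, and for $j\ge1$ let
\begin{align}
\mu_{j,t}&=\int_{\R^j}m_t(s_1,\ldots,s_j)\prod_{l\le j}a(s_l)\,ds,\label{mu}\\
H_g&=\frac{2}{\pi a(0)}\int_0^1\!\!\int_{\R^g}\big\{m_g(s_1,\ldots,s_{g-1},vs_g)\notag\\
&\hspace{3.5cm}-m_g(s_1,\ldots,s_{g-1},2vs_g)\big\}\prod_{l\le g}a(s_l)\,ds\,dv .\label{H}
\end{align}

\begin{proposition}\label{prop:rep}
Let (\ref{ingham}) hold and let $a$ be as in Lemma \ref{lem:kernel}. For every structure in $\mathcal P(\omega)$,
\[
\mu_{j,t}=\E[\Delta Y_t\mid G^\ast>j],\qquad H_g=-\sigma_g\log(1-h_g),
\]
and
\begin{equation}\label{att}
\tau(g,t)=\Psi(\mu_{g-1,t},\mu_{g,t},\mu_{t,t},H_g)\equiv\frac{\mu_{g-1,t}-\mu_{g,t}}{1-e^{-|H_g|}}+\mu_{g,t}-\mu_{t,t}.
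\end{equation}
\end{proposition}

Averaging $m_t$ over frequencies thus returns the mean outcome change of the not-yet-treated, although no unit is known to belong to that group.

The first step of the estimator replaces $R_t$ in (\ref{mu}) and (\ref{H}) by
\[
\hat R_t(s)=\frac{N^{-1}\sum_i\Delta Y_{it}\,e^{\ii s'\Delta Y_i}}{\hat\varphi(s)}\,\one\{|\hat\varphi(s)|\ge N^{-1/2}\},\qquad
\hat\varphi(s)=\frac1N\sum_ie^{\ii s'\Delta Y_i}.
\]
The second step inserts the results in (\ref{att}) to obtain $\hat\tau(g,t)$, which we set to zero if $\hat H_g=0$.

Each argument of $\Psi$ has the form $\int m_k\,dA$ for a period $k$ and a known finite signed measure $A$ on $\R^T$. We associate with it the function
\begin{equation}\label{if}
\psi_{k,A}(y)=\int\Re\Big\{\frac{(y_k-R_k(s))\,e^{\ii s'y}}{\varphi(s)}\Big\}A(ds).
\end{equation}
Let $\psi$ be the sum of these four functions, weighted by the partial derivatives of $\Psi$. Let $\hat\psi$ be its plug-in version, with the same truncation of $\hat\varphi$.

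\begin{theorem}[Asymptotic distribution of the two-step estimator]\label{thm:an}
Let (\ref{ingham}) hold and let $a$ be as in Lemma \ref{lem:kernel}. For every structure in $\mathcal P(\omega)$,
\[
\sqrt N\{\hat\tau(g,t)-\tau(g,t)\}\overset{d}{\to}N(0,\Omega),\qquad\Omega=\E[\psi(\Delta Y)^2]<\infty,
\]
and $N^{-1}\sum_i\hat\psi(\Delta Y_i)^2\overset{p}{\to}\Omega$. Moreover, the estimator is uniformly $\sqrt N$-consistent:
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\sup_{\mathcal P(\omega)}\PP\big(\sqrt N|\hat\tau(g,t)-\tau(g,t)|>L\big)=0 .
\]
\end{theorem}

The next result shows that no other estimator can avoid (\ref{ingham}). Say that $\omega$ \emph{grows regularly} if, on $(0,\infty)$, it is positive, $\omega(u)/u^{1/2}$ is nondecreasing, and $\omega(u)/u^{3/2}$ is nonincreasing.

\begin{theorem}[Exact condition for $\sqrt N$-estimation]\label{thm:low}
Let $T=1$, let $\omega$ grow regularly, and let $M$ be sufficiently large given $\omega$ and $b$. An estimator of $\tau$ that is uniformly $\sqrt N$-consistent on $\mathcal P(\omega)$ exists if and only if (\ref{ingham}) holds. If (\ref{ingham}) fails, then for every $L>0$,
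\[
\liminf_{N\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P(\omega)}\PP\big(\sqrt N|\tilde\tau-\tau|>L\big)\ge\frac12 ,
\]
where the infimum is over all estimators based on $(Y_0,Y_1,D)$. This bound already holds on a subfamily in which $\delta$, the sign, and the distribution of $\xi$ are fixed and misclassification is one-sided.
\end{theorem}

For instance, if $\omega(u)=u^\beta$ with $\beta\in[1/2,3/2]$, the parametric rate is attainable exactly when $\beta<1$. When (\ref{ingham}) fails, or impact effects can be arbitrarily small, the same formulas remain consistent with a bandwidth.

\begin{proposition}\label{prop:cons}
Let Assumptions \ref{as:sym}, \ref{as:sign}, and \ref{as:rs} hold. Let $a_0$ be an infinitely differentiable even probability density supported on $[-1,1]$, with $a_0(0)>0$. Compute $\hat\tau(g,t)$ with $a(s)=b_Na_0(b_Ns)$, where $b_N\to0$ and $N^{-1/2}b_N^{-1}e^{3\omega(2/b_N)}\to0$. Then $\hat\tau(g,t)\overset{p}{\to}\tau(g,t)$.
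\end{proposition}

For normal shocks one may take $b_N=(\log N)^{-1/3}$.

\section{Conclusion}\label{end}

Existing corrections for a misclassified treatment in DID restrict the way in which the records err. With a panel, one can restrict the outcome process and true adoption, and leave the records unrestricted. Symmetric and independent trend shocks, one-signed impact effects, minority adoption, and a regularity condition identify the joint distribution of adoption dates and effects. With a never-treated majority, finite variances, a known minimum impact, and condition (\ref{ingham}), group-time effects can be estimated at the parametric rate.

Our results concern outcomes that respond to the latent treatment. They do not cover mistargeting, where outcomes respond to observed receipt and eligibility is latent. We have also not addressed efficiency, estimation with continuous covariates, or rates of convergence without a never-treated majority.

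\newpage
\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Proofs}

For a finite complex measure $\nu$, let $\|\nu\|$ be its total variation and let $\mathcal F\nu(s)=\int e^{\ii s'w}\nu(dw)$. If $\|\nu\|<1$, the series of convolution powers
\begin{equation}\label{log}
\Lambda(\nu)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\,\nu^{\ast k}
\end{equation}
converges in total variation, and $1+\mathcal F\nu=\exp\mathcal F\Lambda(\nu)$. If $\nu$ is carried by a Borel set that is closed under addition, so is $\Lambda(\nu)$.

\begin{lemma}\label{lem:phase}
Let $\nu,\tilde\nu$ be complex measures on $\R$ with $\|\nu\|,\|\tilde\nu\|<1$, each carried by $(0,\infty)$ or by $(-\infty,0)$. Let $d\in\R$ and $z\in\mathbb C\setminus\{0\}$, and suppose that
\[
z\,e^{\ii ds}\{1+\mathcal F\nu(s)\}\overline{\{1+\mathcal F\tilde\nu(s)\}}\in\R\quad\text{for all }s\in\R .
\]
Then $d=0$ and $z$ is real. If the two half-lines are the same, then $\nu=\tilde\nu$. If they are opposite and both measures are nonnegative, then $\nu=\tilde\nu=0$.
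\end{lemma}

\begin{proof}
Put $\lambda=\Lambda(\nu)$, $\tilde\lambda=\Lambda(\tilde\nu)$, and $\kappa=\lambda-\tilde\lambda$. The function $\arg z+ds+\Im\mathcal F\kappa(s)$ is continuous and takes values in $\pi\mathbb Z$, so it is constant. Since $\mathcal F\kappa$ is bounded, $d=0$ and $\Im\mathcal F\kappa$ is constant.

Define $\kappa^\dagger(B)=\overline{\kappa(-B)}$, so that $\mathcal F\kappa^\dagger=\overline{\mathcal F\kappa}$. The measure $\kappa-\kappa^\dagger$ has a constant transform, and is therefore a multiple of the unit mass at zero. It gives no mass to zero, so $\kappa=\kappa^\dagger$. Hence $\Im\mathcal F\kappa=0$, and $z$ is real.

If the half-lines are the same, $\kappa$ and $\kappa^\dagger$ are carried by disjoint sets. Then $\kappa=0$, and so $\nu=\tilde\nu$. If they are opposite, restricting $\kappa=\kappa^\dagger$ to the half-line of $\nu$ gives $\lambda=-\tilde\lambda^\dagger$. For nonnegative measures, exponentiating total masses gives $(1+\|\nu\|)(1+\|\tilde\nu\|)=1$, so both vanish.
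\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $(\delta,\xi,W)$ and $(\tilde\delta,\tilde\xi,\tilde W)$ give the same $\varphi$, and put $d=\delta-\tilde\delta$. Both $\varphi_\xi$ and $\varphi_{\tilde\xi}$ are real. Multiplying one factorization of $\varphi$ by the conjugate of the other gives $|\varphi|^2=\varphi_\xi\varphi_{\tilde\xi}\,e^{\ii d's}\varphi_W\overline{\varphi_{\tilde W}}$. Hence
\begin{equation}\label{real}
e^{\ii d's}\varphi_W(s)\overline{\varphi_{\tilde W}(s)}\in\R
\end{equation}
wherever $\varphi_\xi\varphi_{\tilde\xi}\ne0$. Under Assumption \ref{as:reg}(a), this set contains a neighborhood of zero, and the function in (\ref{real}) is real analytic on $\R^T$. Under Assumption \ref{as:reg}(b), the set is an intersection of two open dense sets, and the function is continuous. In both cases (\ref{real}) holds on all of $\R^T$.

We prove the following claim by induction on $T$. \emph{Let $W$ and $\tilde W$ satisfy Assumptions \ref{as:sign} and \ref{as:min}. Suppose that (a) both have an exponential moment, or (b) both are zero with probability above $1/2$. If (\ref{real}) holds on $\R^T$, then $d=0$ and $W,\tilde W$ have the same distribution.}

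The claim is vacuous for $T=0$. For $T\ge1$ write $s=(s_1,r)$, $d=(d_1,d_-)$, and $W=(W_1,W_-)$, and define
\[
\gamma(r)=\E[e^{\ii r'W_-}\one\{W_1=0\}],\qquad
\nu_r(B)=\frac{\E[e^{\ii r'W_-}\one\{W_1\in B\setminus\{0\}\}]}{\gamma(r)} .
\]
Define $\tilde\gamma$ and $\tilde\nu_r$ in the same way. Let $U$ be the set of $r$ at which $|\gamma(r)|>h_1$ and $|\tilde\gamma(r)|>\tilde h_1$. Since $\gamma(0)=1-h_1>h_1$, and likewise for $\tilde\gamma$, the set $U$ is a neighborhood of zero. In case (b) it is all of $\R^{T-1}$, because
\[
|\gamma(r)|\ge\PP(G^\ast=\infty)-\PP(2\le G^\ast\le T)>\PP(G^\ast=1)=h_1 .
\]
For $r\in U$ we have $\|\nu_r\|<1$ and
\begin{equation}\label{factor}
\varphi_W(s_1,r)=\gamma(r)\{1+\mathcal F\nu_r(s_1)\},
\end{equation}
and the same holds for $\tilde W$.

First apply Lemma \ref{lem:phase} at $r=0$, where the measures are nonnegative. If $\sigma_1\ne\tilde\sigma_1$, it gives $W_1=\tilde W_1=0$ almost surely, and then the signs are immaterial. So we may take $\sigma_1=\tilde\sigma_1$. Now apply the lemma at each $r\in U$. It gives $d_1=0$, $\nu_r=\tilde\nu_r$, and
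\begin{equation}\label{next}
e^{\ii d_-'r}\gamma(r)\overline{\tilde\gamma(r)}\in\R .
\end{equation}
In case (a), (\ref{next}) extends from $U$ to $\R^{T-1}$ by analyticity. In case (b) it already holds there.

The ratio $\gamma(r)/\gamma(0)$ is the characteristic function of $W_-$ given $G^\ast>1$. That distribution satisfies the hypotheses of the claim in dimension $T-1$, with hazards $h_2,\ldots,h_T$. By induction, $d_-=0$ and $\gamma/\gamma(0)=\tilde\gamma/\tilde\gamma(0)$. Evaluating (\ref{factor}) at zero and using $\nu_0=\tilde\nu_0$ gives $\gamma(0)=\tilde\gamma(0)$. Thus $\varphi_W=\varphi_{\tilde W}$ on $\R\times U$. In case (b) this set is $\R^T$, and in case (a) the equality extends by analyticity. This proves the claim.

So $\delta$ and the distribution of $W$ are identified, and $G^\ast$ is a known function of $W$. Finally, $\varphi_W$ is nonzero on a dense set: it is analytic in case (a), and $|\varphi_W|\ge2\PP(G^\ast=\infty)-1$ in case (b). On that set $\varphi_\xi=e^{-\ii\delta's}\varphi/\varphi_W$, and continuity determines $\varphi_\xi$ elsewhere.
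\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wind}]
Changing the sign of $\Delta Y$ if necessary, let $W\ge0$, with density $f$ given $D^\ast=1$. The function
\[
\varphi_W(z)=1-p+p\int_0^\infty e^{\ii zu}f(u)\,du
\]
is continuous on the closed upper half-plane and analytic inside it. By the Riemann--Lebesgue lemma, it tends to $1-p>0$ as $|z|\to\infty$ there. Since $\varphi$ has no real zero, neither has $\varphi_W$, and $\varphi_\xi>0$. Therefore $\vartheta(s)-\delta s$ is the continuous argument of $\varphi_W(s)$. This argument is odd and has a finite limit at infinity, which gives the formula for $\delta$. By the argument principle, $n$ is the number of zeros of $\varphi_W$ in the upper half-plane.

\emph{Part a.} Two structures with the same $\varphi$ have the same $\delta$ and $n$. If $n=0$, the branch of $\log\varphi_W$ that vanishes at zero is analytic in the upper half-plane, and is bounded and continuous on its closure. The same is true for $|\tilde W|$. Put
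\[
F=\log\varphi_W-\log\varphi_{\tilde W}\ \text{ if }\tilde W\ge0,\qquad F=\log\varphi_W+\log\varphi_{-\tilde W}\ \text{ if }\tilde W\le0 .
\]
In both cases $\Im F$ is a bounded harmonic function that vanishes on the real line. So $F$ is constant, and $F=F(0)=0$. In the second case, letting $z\to\infty$ gives $(1-p)(1-\tilde p)=1$, which is false. Hence $\varphi_W=\varphi_{\tilde W}$.

\emph{Part b.} Let $z=x+\ii y$ with $y>0$. If $p\le1/2$, then $|\varphi_W(z)|>1-2p\ge0$. Now let $f$ be nonincreasing. Then $k(u)=e^{-yu}f(u)$ is strictly decreasing where it is positive. For $x>0$,
\[
\Im\varphi_W(z)=p\sum_{j\ge0}\int_0^{\pi/x}\sin(xu)\Big\{k\Big(u+\frac{2j\pi}{x}\Big)-k\Big(u+\frac{(2j+1)\pi}{x}\Big)\Big\}du>0 .
\]
The case $x<0$ follows from $\varphi_W(-\bar z)=\overline{\varphi_W(z)}$, and $\varphi_W(\ii y)>0$. So there are no zeros.

\emph{Part c.} Fix $p_0$ with $1/2<p_0<\min(\bar p,1)$, and let $\beta=\frac12\log\{p_0/(1-p_0)\}$. The function $1-p_0+p_0e^{\ii z}$ vanishes at $\pi+2\ii\beta$. Let $f$ be the mixture that gives weight $1-1/j$ to the gamma density with integer shape $j$ and rate $j$, and weight $1/j$ to the exponential density with rate $\beta$. As $j\to\infty$, its transform tends to $e^{\ii z}$ locally uniformly in the upper half-plane. By Rouch\'e's theorem we can fix $j>\beta$ so that, for all $p$ near $p_0$, $\varphi_W$ has a zero $z_0$ with $\Re z_0>0$ and $\Im z_0>\beta$.

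The transform of $f$ is rational and is not identically real on $\R$, so it is real at only finitely many real points. We can therefore choose such a $p<\bar p$ for which $\varphi_W$ has no real zero. Let $Q$ be the resulting distribution of $W$. Note that $f(u)e^{\beta u}$ is bounded above and away from zero on $(0,\infty)$.

Let $\Pi(z)=(z^2-z_0^2)(z^2-\bar z_0^2)$, which is even and positive on $\R$. Let $k$ be the function with transform $\Pi(0)/\Pi$. It is real and even and integrates to one, and by residues $|k(u)|\le Ce^{-|u|\Im z_0}$. The roots of $\Pi$ in the upper half-plane are $z_0$ and $-\bar z_0$. They are simple, and $\varphi_W$ vanishes at both. So $\varphi_W/\Pi$ is analytic there and is $O(|z|^{-4})$. Closing the contour in that half-plane gives
\[
(Q\ast k)(u)=\frac{\Pi(0)}{2\pi}\int e^{-\ii su}\frac{\varphi_W(s)}{\Pi(s)}\,ds=0\qquad\text{for }u<0 .
\]
For $u>0$ we have $|(Q\ast k)(u)|\le Ce^{-\beta u}$, because $\Im z_0>\beta$. Similarly $|\ell\ast k|\le C\ell$, where $\ell(u)=\frac\beta2e^{-\beta|u|}$.

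Let $\varrho$ be the signed measure with mass $1-\epsilon$ at zero and density $\epsilon k$. For small $\epsilon>0$, the bounds above have two consequences. First, $\ell\ast\varrho$ is a symmetric probability density. Second, $Q\ast\varrho$ is a probability distribution with mass $(1-\epsilon)(1-p)$ at zero and an exponentially decaying density on $(0,\infty)$. Take $\delta=0$ and compare
\[
W\sim Q,\ \ \xi\sim\ell\ast\varrho\qquad\text{with}\qquad\tilde W\sim Q\ast\varrho,\ \ \tilde\xi\sim\ell .
\]
Both give the same $\varphi$, which has no real zero because $\mathcal F\varrho>0$. Since $\varrho$ is symmetric with total mass one, $\E\tilde W=\E W>0$. But $\tilde p=p+\epsilon(1-p)$, which is below $\bar p$ for small $\epsilon$ and differs from $p$. So the ATTs differ. Both triples extend to structures with the same observables, as explained in Section \ref{setup}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
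The derivation of (\ref{real}) did not use Assumption \ref{as:sign}. Since $\Re\varphi_W\ge1-2p>0$, and likewise for $\tilde W$, both principal arguments are continuous and bounded. The function $ds+\arg\varphi_W(s)-\arg\varphi_{\tilde W}(s)$ is continuous with values in $\pi\mathbb Z$, so it is constant and $d=0$. Then $p\tau=\E\Delta Y-\delta$ is identified.

For the last statement, let $B$ be Bernoulli with mean $1/4$. Let $V$ be independent of $B$ and equal to $-2,0,2$ with probabilities $1/8,3/4,1/8$. The choice $\xi=V$, $W=D^\ast=B$ has $\tau=1$. The choice $\xi=0$, $W=B+V$, $D^\ast=\one\{W\ne0\}$ has $p=7/16$ and $\tau=4/7$. With $\delta=0$, both give the same $\Delta Y$, and both satisfy either version of Assumption \ref{as:reg}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:x}]
Part (a) is Theorem \ref{thm:id} applied at each $x$. For part (b), apply the theorem on the known set to identify the sign and $\varphi_\xi$. At any $x$, dividing by $\varphi_\xi$ near zero identifies the conditional characteristic function of $\delta(x)+W$ there, and analyticity identifies it everywhere. Since $p(x)<1$, the trend $\delta(x)$ is the lower endpoint of the support of this distribution if the sign is positive, and the upper endpoint otherwise. This gives the distribution of $W$ given $X=x$.
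\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\bar\omega(u)=3\omega(2u)+\sqrt u$ and $n_j=2\lceil\bar\omega(2^{j+1})\rceil$. By monotonicity and (\ref{ingham}), $\sum_{j\geq0}n_j2^{-j}<\infty$. Put $u_j=e\,2^{-j}$, and choose $j_0$ so that $\sum_{j\ge j_0}n_ju_j\le b$. The function
\[
\tilde a(s)=\prod_{j\ge j_0}\Big(\frac{\sin u_js}{u_js}\Big)^{n_j}
\]
is even and nonnegative. It is the characteristic function of a sum of independent uniform variables, and that sum lies in $[-b,b]$. If $2^j\le|s|<2^{j+1}$ with $j\ge j_0$, the $j$th factor alone gives $\tilde a(s)\le e^{-n_j}\le e^{-\bar\omega(|s|)}$. So $a=\tilde a/\int\tilde a$ satisfies the integrability condition. By Fourier inversion, $\chi$ is proportional to the continuous density of the sum, and hence vanishes for $|u|\ge b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Let $q=\PP(G^\ast=\infty)$ and $\nu(B)=\PP(W\in B\setminus\{0\})/q$. Then $\|\nu\|<1$. With $\lambda=\Lambda(\nu)$ we have $\varphi_W=q\exp\mathcal F\lambda$, and
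\[
\int|w|\,d|\lambda|\le\sum_{k\ge1}\|\nu\|^{k-1}\int|w|\,d\nu<\infty .
\]
Now $\varphi=e^{\ii\delta's}\varphi_\xi\varphi_W$, with $\varphi_\xi$ positive and differentiable, and $R_t=-\ii\,\partial_t\varphi/\varphi$. Hence
\begin{equation}\label{m}
m_t(s)=\delta_t+\int w_t\cos(s'w)\,\lambda(dw).
\end{equation}

Let $L_j=\{w:w_1=\cdots=w_j=0\}$, with $L_0=\R^T$, and let $C_j=\{w\in L_{j-1}:\sigma_jw_j>0\}$. The measure $\nu$ is carried by $\bigcup_jC_j$, and $C_j+C_l\subset C_{\min(j,l)}$. So $\lambda$ is carried by the same union, and a sum of points of the union lies in $L_j$ only if every summand does. It follows from (\ref{log}) that $\lambda|_{L_j}=\Lambda(\nu|_{L_j})$. Taking total masses and first moments,
\begin{equation}\label{lam}
\begin{split}
\lambda(L_j)&=\log\{1+\nu(L_j)\}=\log\frac{\PP(G^\ast>j)}{q},\\
\int_{L_j}w_t\,d\lambda&=\frac{\int_{L_j}w_t\,d\nu}{1+\nu(L_j)}=\E[W_t\mid G^\ast>j].
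\end{split}
\end{equation}
In particular, $\lambda(C_g)=\lambda(L_{g-1})-\lambda(L_g)=-\log(1-h_g)$.

Define the odd function
\[
K(x)=\frac{2}{\pi a(0)}\int_0^x\{\chi(u)-\chi(2u)\}\,du .
\]
Since $\int_\R\chi=2\pi a(0)$, we have $K(\pm\infty)=\pm1$. Inserting (\ref{m}) in (\ref{mu}) and (\ref{H}), and using Fubini's theorem, gives
\begin{equation}\label{smooth}
\mu_{j,t}=\delta_t+\int w_t\prod_{l\le j}\chi(w_l)\,d\lambda,\qquad
H_g=\int K(w_g)\prod_{l<g}\chi(w_l)\,d\lambda .
\end{equation}
So far we have used neither Assumption \ref{as:gap} nor the compact support of $\chi$.

Under Assumption \ref{as:gap}, we may replace $\sigma_jw_j>0$ by $\sigma_jw_j\ge b$ in the definition of $C_j$. Also $\chi(0)=1$ and $K(0)=0$, while $\chi(u)=0$ and $K(u)=\operatorname{sign}(u)$ for $|u|\ge b$. Thus, $|\lambda|$-almost everywhere, the integrands in (\ref{smooth}) equal $w_t\one\{w\in L_j\}$ and $\sigma_g\one\{w\in C_g\}$. The formulas for $\mu_{j,t}$ and $H_g$ now follow from (\ref{lam}) and $\E[\xi\mid G^\ast]=0$. Finally, $\mu_{t,t}=\delta_t$ and
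\[
\mu_{g-1,t}=h_g\{\delta_t+\tau(g,t)\}+(1-h_g)\mu_{g,t},
\]
which rearranges to (\ref{att}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:an}]
Constants $C$ below do not depend on $N$, on $s$, or on the structure in $\mathcal P(\omega)$. Fix $k$ and $s$, and suppress them. Put
\[
V=\frac1N\sum_i(\Delta Y_{ik}-R)e^{\ii s'\Delta Y_i},\qquad J=1+\sqrt N|\hat\varphi-\varphi|,\qquad r=\hat R-R-\frac V\varphi .
\]
Then $|R|\le\sqrt M/|\varphi|$, $\E V=0$, and $\E|V|^2\le4M/(N|\varphi|^2)$. Because $\hat\varphi$ is an average of bounded variables, each moment of $J$ is bounded by a constant.

Let $\mathcal E=\{|\hat\varphi|\ge N^{-1/2}\}$. On $\mathcal E$ we have $\hat R-R=V/\hat\varphi$ and $1/|\hat\varphi|\le J/|\varphi|$, so
\[
|r|=\frac{|V|\,|\hat\varphi-\varphi|}{|\varphi|\,|\hat\varphi|}\le\frac{|V|J^2}{\sqrt N|\varphi|^2}.
\]
Off $\mathcal E$ we have $\hat R=0$ and $1\le J/(\sqrt N|\varphi|)$, so
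\[
|r|\le|R|+\frac{|V|}{|\varphi|}\le\frac{|R|J^2}{N|\varphi|^2}+\frac{|V|J}{\sqrt N|\varphi|^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{rem}
\E|r|\le\frac{C}{N|\varphi|^3},\qquad\E|\hat R-R|\le\frac{C}{\sqrt N|\varphi|^3}.
\end{equation}

Next, $|\varphi(s)|\ge2\eta c\,e^{-\omega(|s|)}$. At every point where $m_k$ is evaluated in (\ref{mu}) or (\ref{H}), the value of $\omega(|\cdot|)$ is at most $\sum_l\omega(2|s_l|)$, the sum being over the variables of integration $s_l$. By Lemma \ref{lem:kernel}, each of the four measures $A$ therefore satisfies $\int|\varphi|^{-3}d|A|\le C$. Integrating (\ref{rem}) gives
\[
\E\Big|\int\Re\hat R_k\,dA-\int m_k\,dA-\frac1N\sum_i\psi_{k,A}(\Delta Y_i)\Big|\le\frac CN .
\]
By (\ref{if}), $\psi_{k,A}(\Delta Y)$ has mean zero and $|\psi_{k,A}(y)|\le C(1+|y|)$. The four first-step estimators are thus jointly asymptotically normal, and their mean absolute errors are at most $C/\sqrt N$.

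On $\mathcal P(\omega)$ we have $|\mu_{j,t}|\le2\sqrt M$ and $|H_g|\ge\eta$. On a neighborhood of fixed radius of this set, $\Psi$ is smooth and has bounded derivatives. The delta method gives the normal limit, and Markov's inequality gives the uniform statement.

For the variance estimator, note that $|\hat\psi_{k,A}(y)-\psi_{k,A}(y)|\le(1+|y|)\int Z_N\,d|A|$, where
\[
Z_N=\Big|\frac{\one_{\mathcal E}}{\hat\varphi}-\frac1\varphi\Big|+\Big|\frac{\hat R\,\one_{\mathcal E}}{\hat\varphi}-\frac R\varphi\Big|
\le\frac{CJ^2}{|\varphi|^2}\Big(1+\frac1N\sum_i|\Delta Y_i|\Big).
\]
For each $s$, $Z_N\to0$ in probability. By H\"older's inequality, its $L^{3/2}$ norm is at most $C/|\varphi|^2$. So $\E Z_N\to0$ for each $s$, and $\E\int Z_N\,d|A|\to0$ by dominated convergence. The estimated derivatives of $\Psi$ are consistent as well. Hence $\sup_y|\hat\psi(y)-\psi(y)|/(1+|y|)\to0$ in probability, and the law of large numbers completes the proof.
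\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Sufficiency is Theorem \ref{thm:an}. Suppose that (\ref{ingham}) fails. We use the Denjoy--Carleman theorem in the following form \citep[Theorem 1.3.8]{hormander1990}. Let $\beta_1\ge\beta_2\ge\cdots>0$ with $\sum_j\beta_j=\infty$. If $F$ is smooth on an interval, satisfies $|F^{(j)}|\le C/(\beta_1\cdots\beta_j)$ there for all $j$, and vanishes on a nondegenerate subinterval, then $F$ vanishes on the whole interval.

\emph{Step 1: the shocks.} Regular growth implies that $\omega$ is a continuous increasing bijection of $(0,\infty)$. Let $\beta_j=1/\omega^{-1}(8j)$ for $j\ge1$, and let $\mathcal N(u)=\#\{j:1/\beta_j\le u\}=\lfloor\omega(u)/8\rfloor$. Then
\[
\sum_j\beta_j=\int_0^\infty\frac{\mathcal N(u)}{u^2}\,du=\infty,\qquad\sum_j\beta_j^2=2\int_0^\infty\frac{\mathcal N(u)}{u^3}\,du<\infty .
\]
Let $\xi$ be the sum of independent Laplace variables with densities $\ell_j(y)=e^{-|y|/\beta_j}/(2\beta_j)$. It is symmetric and has finite variance. For $s>0$,
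\begin{align*}
-\log\varphi_\xi(s)&=\sum_j\log(1+\beta_j^2s^2)=\int_0^\infty\frac{2s^2\mathcal N(u)}{u(u^2+s^2)}\,du\\
&\le\frac14\Big\{\int_0^s\frac{\omega(u)}u\,du+s^2\int_s^\infty\frac{\omega(u)}{u^3}\,du\Big\}\le\omega(s).
\end{align*}
The last step uses $\omega(u)\le\omega(s)(u/s)^{1/2}$ for $u\le s$, and $\omega(u)\le\omega(s)(u/s)^{3/2}$ for $u\ge s$. So $\xi$ satisfies the lower bound in Assumption \ref{as:rs}.

The density $f$ of $\xi$ is smooth and positive. Since $|\ell_j'|=\ell_j/\beta_j$ almost everywhere, placing one derivative on each of the first $j$ convolution factors gives
\begin{equation}\label{der}
|f^{(j)}|\le\frac{f}{\beta_1\cdots\beta_j},\qquad e^{-|u|/\beta_1}\le\frac{f(y-u)}{f(y)}\le e^{|u|/\beta_1}.
\end{equation}
The second statement follows from the first with $j=1$.

\emph{Step 2: approximating an untreated unit by treated ones.} Let $\mathcal H$ be the real Hilbert space with inner product $\langle k_1,k_2\rangle=\int k_1k_2/f$. Let $\mathcal V$ be the set of bounded measurable functions that vanish outside $[b,2b]$. By (\ref{der}), $f\ast v\in\mathcal H$ for $v\in\mathcal V$. We claim that $f$ lies in the closure of $\{f\ast v:v\in\mathcal V\}$.

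Let $k\in\mathcal H$ be orthogonal to this subspace, and put $F(u)=\int k(y)f(y-u)/f(y)\,dy$. Since $\int|k|\le\|k\|_{\mathcal H}$, (\ref{der}) shows that $F$ is smooth and
\[
|F^{(j)}(u)|\le\frac{\|k\|_{\mathcal H}\,e^{|u|/\beta_1}}{\beta_1\cdots\beta_j}.
\]
Orthogonality means that $\int Fv=0$ for all $v\in\mathcal V$, so $F=0$ on $[b,2b]$. By the Denjoy--Carleman theorem on $(-b,2b)$, $\langle k,f\rangle=F(0)=0$. This proves the claim.

If $f\ast v\to f$ in $\mathcal H$, then taking inner products with $f(y)$ and with $yf(y)$ gives $\int v\to1$ and $\int uv(u)\,du\to0$. After rescaling, for every $\epsilon>0$ there is therefore a $v\in\mathcal V$ with
\[
\int v=1,\qquad\Big|\int uv(u)\,du\Big|\le\frac b2,\qquad\|f\ast v-f\|_{\mathcal H}\le\epsilon .
\]

\emph{Step 3: two close structures.} Set $\delta=0$ and $Y_0=0$. For $\theta\ge0$, let $W$ have mass $3/4-\theta$ at zero and density $1/(4b)+\theta v$ on $[b,2b]$. For small $\theta$ this is a probability distribution, and the resulting structure is in $\mathcal P(\omega)$ provided $M\ge\E\xi^2+4b^2$. Its ATT $\tau_\theta$ satisfies, for $0<\theta<1/4$,
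\[
|\tau_\theta-\tau_0|=\frac{\theta\,\big|\int uv(u)\,du-3b/2\big|}{1/4+\theta}>2b\theta .
\]
The density of $\Delta Y$ is $f_\theta=f_0+\theta(f\ast v-f)$, where $f_0\ge3f/4$. The $\chi^2$ divergence of $f_\theta$ from $f_0$ is thus at most $4\theta^2\epsilon^2/3$.

By (\ref{der}), $\PP_\theta(D^\ast=1\mid\Delta Y)\ge\pi_0\equiv e^{-2b/\beta_1}/5$. Set $D=0$ for untreated units, and let $D=1$ for a treated unit with probability $\pi_0/\PP_\theta(D^\ast=1\mid\Delta Y)$. This misclassification is one-sided. For every $\theta$, $D$ is Bernoulli with mean $\pi_0$ and independent of $\Delta Y$, so observing it does not change the divergence.

Take $\theta=L/(b\sqrt N)$. For large $N$ the two ATTs differ by more than $2L/\sqrt N$. The total variation distance between the two samples is at most
\[
\rho=\frac12\Big\{\exp\Big(\frac{4L^2\epsilon^2}{3b^2}\Big)-1\Big\}^{1/2}.
\]
No estimate can be within $L/\sqrt N$ of both ATTs. So under one of the two structures, any estimator errs by more than $L/\sqrt N$ with probability at least $(1-\rho)/2$. Let $N\to\infty$ and then $\epsilon\to0$.
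\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Let $\chi_0$ and $K_0$ be the functions associated with $a_0$. Both are bounded, and $\chi_0$ is integrable and vanishes at infinity. Equation (\ref{smooth}) holds with $\chi(u)=\chi_0(u/b_N)$ and $K(u)=K_0(u/b_N)$. These converge pointwise to $\one\{u=0\}$ and $\operatorname{sign}(u)$. By dominated convergence and (\ref{lam}),
\[
\mu_{j,t}\to\E[\Delta Y_t\mid G^\ast>j],\qquad H_g\to-\sigma_g\log(1-h_g).
\]
Each measure $A$ is now carried by $\{|s|\le2/b_N\}$ and has total variation at most $C/b_N$. The bound (\ref{rem}) used neither Assumption \ref{as:gap} nor (\ref{ingham}). It shows that each first-step estimator differs from its population counterpart by at most $CN^{-1/2}b_N^{-1}e^{3\omega(2/b_N)}$ in mean absolute value, and this tends to zero. The result follows from the continuity of $\Psi$.
\end{proof}

\end{document}
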